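# The Optimal Angle Margin of Discrete-Time Linear Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study controller synthesis for the singular angle of Chen, Zhao and Khong. A strictly proper discrete-time linear plant is driven through an unknown stable nonlinear system. The singular angle of this system is at most $\alpha<\pi/2$, and its gain lies between two unknown positive bounds. Let $\mu$ be the infimal peak sensitivity of the plant. For plants that are minimum phase up to a delay, we prove that one causal controller gives finite-gain stability with every such system if and only if $\mu\sin\alpha<1$. The unknown system may be time-varying and may have unlimited memory. For arbitrary rational plants, we prove the same equivalence for the smaller class of systems whose angle bound comes from passivity indices. That class contains all the time-invariant fading-memory systems of the larger one. In both cases the threshold is the one that would apply if a nominal gain were known.

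## 1 Introduction

Classical control describes the robustness of a loop by two numbers, the gain margin and the phase margin. Each raises a question of analysis, which is to compute it for a given controller. Each also raises a question of synthesis, which is to find its largest value over all controllers. For single-input single-output (SISO) linear time-invariant (LTI) loops, both synthesis questions reduce to the sensitivity minimization of Zames [25]. If $\mu>1$ is the infimal peak sensitivity of an unstable plant, then the optimal gain and phase margins are
$$\Big(\frac{\mu+1}{\mu-1}\Big)^2\quad\text{and}\quad 2\arcsin\frac1\mu,$$
respectively; see [15] and [8, Ch. 11].

Zames had earlier asked what phase shift should mean for a nonlinear system [24]. Chen, Zhao and Khong [5] proposed the *singular angle* $\theta(\boldsymbol\Delta)$, the supremal angle between an input of $\boldsymbol\Delta$ and its output. It is subadditive under cascades, is unaffected by positive gains, and yields a small angle theorem. They asked what phase margins should be for nonlinear loops, and left controller synthesis for future work. Related developments include scaled relative graphs [3], cyclic small phase theorems [4], converse passivity theorems [16], and recent robust stability conditions for LTI loops with gain and angle uncertainty [23, 26]. These works analyze a given loop.

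The main purpose of this paper is to answer the synthesis question: *how large a singular angle can feedback tolerate when no numerical bound on the gain is available?* We work in discrete time. Our main result, Theorem 2, concerns multivariable plants that are minimum phase up to a delay, which includes state feedback with any delay. For these plants the optimal angle margin is
$$\alpha^\star=\arcsin\frac1\mu .$$
For each $\alpha<\alpha^\star$, one nonlinear controller stabilizes the plant through every stable system that is bounded below and has singular angle at most $\alpha$. The gain margin is therefore infinite in both directions. If the plant has a pole outside the unit circle, no rational LTI controller achieves this even for $\alpha=0$.

The difficulty is that an angle bound is not a quadratic constraint. It says that, on every time horizon, the output is close to *some* multiple of the input. The multiple may depend on the input and on the horizon, and it need not converge. Switching and multiple-model controllers [2, 6, 11, 17] rely on the presence of one fixed candidate that describes the system well enough. Minimax adaptive control [7, 21] likewise assumes a constant unknown parameter. Here there may be no such candidate, as Section 6 shows.

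Our controller enforces a quadratic inequality for all gains simultaneously, and strengthens it as the signals grow. An estimate of areas shows that this remains possible under the optimal angle bound. Guarding against every hypothesis consistent with the data is an idea from minimax control [7]. Extending an inequality by one time step with Parrott's theorem [19] is standard in operator interpolation [10]. To the best of our knowledge, their use for an angle constraint and the resulting exact margin are new.

Two further theorems hold for all strictly proper rational plants. Theorem 1 shows that no controller tolerates an acute angle $\alpha$ with $\mu\sin\alpha\ge1$. It is a version of the principle that nonlinear controllers cannot enlarge a ball of unstructured uncertainty [14, 20]. Theorem 3 attains every smaller angle when the angle bound comes from passivity indices, by adapting the switching methods above. We do not determine the margin for the full angle class when the plant is not minimum phase up to a delay.

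Section 2 contains the preliminaries. Section 3 defines the angle margin and bounds it from above. Section 4 proves the main result. Section 5 treats passivity indices and general plants. Section 6 gives an example, and Section 7 concludes the paper.

## 2 Notation and Preliminaries

A signal is a sequence $x=(x_0,x_1,\dots)$ of real vectors. The norm and inner product of $\ell_2$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $|\cdot|$ is the Euclidean norm. Let $\Gamma_t$ denote truncation to $[0,t]$, with $\Gamma_t=0$ for $t<0$. We write $\|x\|_t:=\|\Gamma_tx\|$ and $\langle x,y\rangle_t:=\langle\Gamma_tx,\Gamma_ty\rangle$.

A *system* is a causal map of signals that sends zero to zero. It is *stable* if it has finite $\ell_2$-gain. The singular angle [5] of a stable square system is
$$\theta(\boldsymbol\Delta):=\sup_{u\in\ell_2,\ \boldsymbol\Delta u\ne0}\arccos\frac{\langle u,\boldsymbol\Delta u\rangle}{\|u\|\,\|\boldsymbol\Delta u\|}.$$

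The unit delay is $z^{-1}$. The space $\mathcal H_\infty$ consists of the matrix functions with real coefficients that are bounded and analytic in $|z|>1$. Its rational members form $\mathcal{RH}_\infty$. We identify a transfer matrix with its convolution operator.

Throughout, the *plant* $P\ne0$ is real rational and strictly proper, with $m$ inputs. Let $P=NM^{-1}$ be a right coprime factorization over $\mathcal{RH}_\infty$, and define
$$\mu(P):=\inf\{\|MX\|_\infty:\ X,Y\in\mathcal H_\infty,\ XM+YN=I\}.\tag{1}$$
Here $MX=(I+CP)^{-1}$ is the sensitivity obtained with the stabilizing LTI controller $C=X^{-1}Y$. Thus (1) is a standard $\mathcal H_\infty$ problem. Since $X(\infty)M(\infty)=I$, the matrix $M_0:=M(\infty)$ is invertible and $\mu(P)\ge1$.

**Lemma 1.** *If $0<\sigma<1/\mu(P)$, then $M,N,X,Y$ can be chosen so that*
$$XM+YN=I,\qquad\|M\|_\infty\le1,\qquad\|X\|_\infty\le1/\sigma.\tag{2}$$

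**PROOF.** Choose $X,Y$ in (1) with $\|MX\|_\infty<1/\sigma$. By spectral factorization, there is $W$, invertible in $\mathcal{RH}_\infty$, with $W^*W=M^*M+\epsilon^2I$ on the unit circle. For small $\epsilon>0$, we have $\|WX\|_\infty\le1/\sigma$. Now use $(MW^{-1},NW^{-1},WX,WY)$. $\square$

We use two classical results.

**Parrott's theorem** [19]. *Let $E$ be a subspace of a Euclidean space $H$, and let $\Gamma$ be an orthogonal projection on $H$. Suppose that $A:E\to H$ and $B:H\to\Gamma H$ are linear contractions with $\Gamma A=B|_E$. Then there is a linear contraction $Q$ on $H$ with $Q|_E=A$ and $\Gamma Q=B$.*

**The Toeplitz corona theorem** [1, 10, 22]. *If $A\in\mathcal H_\infty$ satisfies $\|A\zeta\|_t\ge\|\zeta\|_t$ for all signals $\zeta$ and all $t$, then $A$ has a left inverse in $\mathcal H_\infty$ of norm at most one.*

## 3 The Angle Margin of a Linear Plant

Consider the loop formed by $P$, an unknown system $\boldsymbol\Delta$ and a controller $\boldsymbol C$:
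$$v=\boldsymbol\Delta(u+e^0)+e^1,\qquad y=Pv+e^2,\qquad u=\boldsymbol Cy.\tag{3}$$
The external signal is $e=(e^0,e^1,e^2)$. The controller may be any system, and it measures only $y$. Strict properness of $P$ makes (3) well-posed. The loop is *stable* if there is $c$ such that $\|(u,v,y)\|\le c\|e\|$ for all $e\in\ell_2$. By causality, the same bound then holds on every finite horizon, as required in [5].

### 3.1 Angle-Bounded Systems

Let $\alpha\in[0,\pi/2)$. Denote by $\mathcal A(\alpha)$ the set of stable systems with
$$\theta(\boldsymbol\Delta)\le\alpha\quad\text{and}\quad\inf_{0\ne u\in\ell_2}\frac{\|\boldsymbol\Delta u\|}{\|u\|}>0 .$$
Some lower bound is needed because the singular angle ignores inputs that produce no output. Neither the upper nor the lower gain bound is uniform over $\mathcal A(\alpha)$.

Denote by $\mathcal V(\alpha)$ the set of stable systems for which there are $\nu,\rho>0$ with $2\sqrt{\nu\rho}=\cos\alpha$ and
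$$\langle u,\boldsymbol\Delta u\rangle\ge\nu\|u\|^2+\rho\|\boldsymbol\Delta u\|^2\quad\forall u\in\ell_2.\tag{4}$$
These systems are very strictly passive, and $\mathcal V(\alpha)\subset\mathcal A(\alpha)$ by [5, Sec. 6.1].

**Definition 1.** The *optimal angle margin* $\alpha^\star(P)$ is the supremum of those $\alpha\in[0,\pi/2)$ for which one controller makes (3) stable for every $\boldsymbol\Delta\in\mathcal A(\alpha)$.

The next lemma displays the difference between the two classes.

**Lemma 2.** *For each $\boldsymbol\Delta\in\mathcal A(\alpha)$, there are $0<a\le b$ such that, for all $u$ and $t$,*
$$a\|u\|_t\le\|\boldsymbol\Delta u\|_t\le b\|u\|_t,\tag{5}$$
$$\|\boldsymbol\Delta u-ku\|_t\le\sin\alpha\,\|\boldsymbol\Delta u\|_t\quad\text{for some }k=k(u,t)\text{ with }|k|\le b.\tag{6}$$
*If $\boldsymbol\Delta\in\mathcal V(\alpha)$, then the inequality in (6) holds with one $k>0$ for all $u$ and $t$.*

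**PROOF.** Causality gives
$$\langle u,\boldsymbol\Delta u\rangle_t=\langle\Gamma_tu,\boldsymbol\Delta\Gamma_tu\rangle\ge\cos\alpha\,\|u\|_t\,\|\boldsymbol\Delta\Gamma_tu\|.$$
The last factor is at least a fixed multiple of $\|u\|_t$, which gives the lower bound in (5). It is also at least $\|\boldsymbol\Delta u\|_t$, which gives (6) by orthogonal projection. The upper bound in (5) is stability.

In the same way, (4) passes to truncations. With $k=2\nu$, it becomes $\|\boldsymbol\Delta u-ku\|_t^2\le(1-4\nu\rho)\|\boldsymbol\Delta u\|_t^2$. $\square$

### 3.2 A Limit for All Controllers

A large value of $\mu(P)$ means that some disturbance is initially invisible and subsequently expensive to reject. The following lemma makes this precise. Its proof is provided in the Appendix.

**Lemma 3.** *Let $1<\gamma<\mu(P)$ and $\epsilon>0$. There are a time $T$ and finitely supported signals $g,n$ with*
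$$\|g\|=1,\qquad\|n\|\le\epsilon,\qquad\Gamma_T(Pg+n)=0,$$
*such that every $p\in\ell_2$ with $\Gamma_Tp=0$ and $P(p+g)\in\ell_2$ satisfies $\|p\|\ge\gamma$.*

**Theorem 1.** *Let $\alpha\in[0,\pi/2)$ and $\mu(P)\sin\alpha\ge1$. For every controller, there are $e\in\ell_2$ and $\boldsymbol\Delta\in\mathcal V(\alpha)$ such that $(u,v,y)\notin\ell_2$. Moreover, $\boldsymbol\Delta-\boldsymbol I$ can be taken to have gain at most $\sin\alpha$.*

**PROOF.** Put $s:=\sin\alpha$, and suppose that the assertion fails for a controller $\boldsymbol C$. Let $e^0$ be a unit impulse at time zero and let $e^1=0$. Given signals $(w,e^2)$, solve
$$v=\tilde u+w,\qquad y=Pv+e^2,\qquad\tilde u=\boldsymbol Cy+e^0.$$
Call $(w,e^2)$ *admissible* if $e^2\in\ell_2$ and $\|w\|_t\le s\|\tilde u\|_t$ for all $t$.

*Step 1: An admissible pair produces only $\ell_2$-signals.* Define $(\boldsymbol\Delta x)_t:=x_t+w_t$ if $\Gamma_tx=\Gamma_t\tilde u$, and $(\boldsymbol\Delta x)_t:=x_t$ otherwise. This system satisfies $\|\boldsymbol\Delta x-x\|_t\le s\|x\|_t$ for all $x$ and $t$. Hence (4) holds with $\nu=\frac12\cos^2\alpha$ and $\rho=\frac12$. The signals above solve (3) for this $\boldsymbol\Delta$. By our supposition they lie in $\ell_2$, and so does $w$.

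*Step 2: The unused uncertainty can be spent and recovered.* Let $(w,e^2)$ be admissible and finitely supported, with *slack*
$$S:=s^2\|\tilde u\|^2-\|w\|^2>0 .$$
The zero pair has these properties. Fix $\epsilon\in(0,1)$ and put $h:=\sqrt{(1-\epsilon)S}$. Choose $t_0$ beyond the supports of $w$ and $e^2$, so large that $s^2\|\tilde u\|_{t_0-1}^2-\|w\|^2\ge h^2$.

Take $T,g,n$ from Lemma 3 with $s^2\gamma^2\ge1-\epsilon$ and $h\|n\|\le\epsilon$. Add $\pm h(g,n)$, delayed by $t_0$, to $(w,e^2)$. Both new pairs are admissible, because $\tilde u$ is unchanged before $t_0$.

Since $\Gamma_T(Pg+n)=0$, induction on time shows that the two measurements, and hence the two controls $\tilde u^\pm$, agree up to time $t_0+T$. By Step 1, Lemma 3 applies to their half-difference, whose norm is therefore at least $\gamma h$. Thus one of $\tilde u^\pm$ has energy at least $\gamma^2h^2$ after $t_0$. The slack of that pair is at least $s^2\gamma^2h^2\ge(1-\epsilon)^2S$.

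*Step 3: Iteration.* Repeat Step 2 with $\epsilon=2^{-i}$ for $i=1,2,\dots$. The slacks stay bounded away from zero, and so does the energy added to $w$ in each round. The limiting pair is admissible by causality, but $w\notin\ell_2$. This contradicts Step 1. $\square$

## 4 An Optimal Angle Margin Theorem

This section presents the main result, for the following class of plants.

**Definition 2.** The plant is *minimum phase with delay* $d\ge1$ if $z^dN$ belongs to $\mathcal{RH}_\infty$ and has a left inverse in $\mathcal{RH}_\infty$.

The definition does not depend on the factorization and places no restriction on the poles. It covers every SISO plant of relative degree $d$ whose finite zeros lie in the open unit disk. It also covers the delayed state measurement $z^{1-d}(zI-A)^{-1}B$, where $(A,B)$ is stabilizable and $B$ has full column rank.

**Theorem 2 (Optimal angle margin).** *Let $P$ be minimum phase with delay $d$, and let $\alpha\in[0,\pi/2)$. There is one controller that makes (3) stable for every $\boldsymbol\Delta\in\mathcal A(\alpha)$ if and only if*
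$$\mu(P)\sin\alpha<1.\tag{7}$$
*In particular, $\alpha^\star(P)=\arcsin(1/\mu(P))$. The controller depends only on $P$ and $\alpha$. The closed-loop gain has a bound that depends on $\boldsymbol\Delta$ only through $a$ and $b$ in (5).*

We first describe a supervisor that deals with the external signals. It will be used again in Section 5.

### 4.1 A Supervisor

Choose a square $F\in\mathcal{RH}_\infty$ such that $F(\infty)$ is invertible and $FP\in\mathcal{RH}_\infty$. Put $f:=Fy$. Solving this relation for $y_t$ gives a constant $c_F\ge1$ with
$$\|y\|_t\le c_F\big(\|y\|_{t-1}+\|f\|_t\big).\tag{8}$$
Fix an integer $d\ge1$, a unit vector $\eta\in\mathbb R^m$ and a number $\Lambda\ge4c_F$.

The controller alternates between *probing* and *trials*. At a time $t$ when no trial is in progress, it starts a trial if
$$0<\|y\|_t\le2c_F\|f\|_t.\tag{9}$$
Otherwise it probes with $u_t=\Lambda(\|u\|_{t-1}+\|y\|_t)\eta$. A trial determines $u$ from its starting time until it *aborts*, which may never happen. At an abort time, $u_t=0$.

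Put $Z_t:=\|u\|_t+\|y\|_t+\|e\|$. The symbol $\lesssim$ denotes inequality up to a constant that may depend on the plant, the design and $\boldsymbol\Delta$, but not on $e$ or on time.

**Lemma 4.** *Let $\boldsymbol\Delta$ satisfy (5). Suppose that the following hold for all $e\in\ell_2$:*

1. *$|u_t|\lesssim\|u\|_{t-1}$ during trials.*
2. *$\|u\|_t\lesssim\|y\|_{t+d}+\|e\|$ at probing times.*
3. *$Z_t\lesssim Z_{t_0-1}$ throughout a trial that starts at $t_0$.*
4. *For some $K$ and $J$ independent of $e$, at most $J$ of the trials with $Z_{t_0-1}>K\|e\|$ abort.*

*Then (3) is stable. Condition 1 alone implies*
$$Z_t\lesssim Z_{t-1}.\tag{10}$$

The proof is provided in the Appendix.

### 4.2 An Area Inequality

Assume (2), and let $P$ be minimum phase with delay $d$. If $\Gamma_{t-d}\zeta=0$, then $\Gamma_tN\zeta=0$ and $\Gamma_t\zeta=\Gamma_tXM\zeta$. Therefore,
$$\|M\zeta\|_t\ge\sigma\|\zeta\|_t\quad\text{whenever }\Gamma_{t-d}\zeta=0.\tag{11}$$
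For $\Gamma_t\zeta\ne0$, define
$$\chi_t(\zeta):=\|M\zeta\|_t/\|\zeta\|_t\in(0,1].$$
This ratio compares the plant input with the partial state that it produces. The next lemma limits how fast the ratio can fall during the delay, whatever input is applied.

**Lemma 5.** *If $r\le t\le r+d$ and $\Gamma_r\zeta\ne0$, then $\chi_t(\zeta)\ge\sigma\chi_r(\zeta)$.*

**PROOF.** Put $p:=\Gamma_r\zeta$ and $h:=\Gamma_t\zeta-p$. The claim is clear if $h=0$. Otherwise, $p$ and $h$ span a rectangle of area $\|p\|\|h\|$. Its image under $\Gamma_tM$ is a parallelogram with base $\Gamma_tMh$.

By (11), the base has length at least $\sigma\|h\|$. The base vanishes on $[0,r]$, so the height is at least $\|Mp\|_r=\chi_r(\zeta)\|p\|$. Hence the two singular values of $\Gamma_tM$ on $\operatorname{span}\{p,h\}$ have product at least $\sigma\chi_r(\zeta)$. The larger is at most one, so the smaller is at least $\sigma\chi_r(\zeta)$. Apply this to $p+h$. $\square$

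### 4.3 Proof of Theorem 2

Necessity follows from Theorem 1. Assume (7), choose
$$\sin\alpha<s_1<s_2<\sigma<1/\mu(P),$$
and normalize the factorization as in (2). All constants implicit in $\lesssim$ below depend on $\boldsymbol\Delta$ only through $a$ and $b$.

*Step 1: Reduce to a delayed measurement of the partial state.*

Let $R\in\mathcal{RH}_\infty$ be a left inverse of $z^dN$, and put $\xi_t:=(Ry)_{t+d}$. Then $\xi=M^{-1}v+n$, where $n_t=(Re^2)_{t+d}$ and $\|n\|\lesssim\|e\|$. The signal $z^{-d}\xi$ is a causal function of $y$.

The triple $(u,M\xi,z^{-d}\xi)$ satisfies the first two equations of (3) for the plant $z^{-d}M^{-1}$ and the external signal $(e^0,e^1+Mn,0)$. Bounds for this triple give bounds for $v=M(\xi-n)$ and $y=N(\xi-n)+e^2$. We may therefore assume that
$$e^2=0,\qquad v=M\xi,\qquad y=z^{-d}\xi .$$

Use the supervisor with $F=M$ and $\Lambda=4c_F$, and write $\chi_t:=\chi_t(\xi)$. At time $t$, the controller knows $\Gamma_{t-d}\xi$. If a trial starts at $t_0$, then (9) says that $\Gamma_{t_0-d}\xi\ne0$ and $\chi_{t_0-d}\ge1/(2c_F)$. By Lemma 5,
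$$\chi_r\ge\sigma/(2c_F)\quad\text{for }t_0-d\le r\le t_0 .\tag{12}$$

*Step 2: Define a trial.*

Put $\lambda:=\sigma/s_2>1$, and fix $\underline\delta>0$ with
$$s_1^2+(2c_F\underline\delta/\sigma)^2\le s_2^2.\tag{13}$$
A trial that starts at $t_0$ uses weights $\delta_t$ and their running averages $\beta_r$, defined for $r\ge t_0-d$:
$$\delta_t:=\begin{cases}\underline\delta,&t<t_0,\\ \lambda\beta_{t-d},&t\ge t_0,\end{cases}\qquad\beta_r^2:=\frac{\sum_{\tau\le r}\delta_\tau^2|\xi_\tau|^2}{\|\xi\|_r^2}.\tag{14}$$
Weighted running averages of a nondecreasing sequence are nondecreasing. By induction, both $\delta_t$ and $\beta_r$ are nondecreasing and at least $\underline\delta$.

Let $D$ multiply the sample at time $\tau$ by $\delta_\tau$ if $\tau\ge t_0$, and by zero otherwise. Let $H_t$ be the space of signals supported on $[0,t]$, and put
$$\mathcal X_t:=\{\zeta\in H_t:\ \Gamma_{t-d}\zeta\in\mathbb R\,\Gamma_{t-d}\xi\}.$$
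This subspace is known at time $t$. It contains $\Gamma_t\xi$, and $\Gamma_{t-1}\mathcal X_t\subset\mathcal X_{t-1}$.

At time $t\ge t_0$, the trial aborts unless
$$\beta_{t-d}\le s_2\chi_{t-d}.\tag{15}$$
If (15) holds, it chooses $u_t$, by any fixed rule, so that
$$\|D\zeta\|_t\le\|M\zeta-ku\|_t\qquad\forall\zeta\in\mathcal X_t,\ \forall k\in\mathbb R.\tag{16}$$

*Step 3: Show that (16) can be satisfied.*

Inequality (16) is trivial at time $t_0-1$. Suppose that it holds at time $t-1$ and that (15) holds at time $t$. Then
$$\delta_t=\lambda\beta_{t-d}\le\sigma\chi_{t-d}\le\sigma .$$
For $\zeta\in\mathcal X_t$, apply Lemma 5 if $\Gamma_{t-d}\zeta\ne0$, and (11) otherwise. In both cases, $\|M\zeta\|_t\ge\delta_t\|\zeta\|\ge\|D\zeta\|$. Thus
$$A:\Gamma_tM\zeta\mapsto D\zeta$$
is a contraction from $E:=\Gamma_tM\mathcal X_t$ to $H_t$.

By (16) at time $t-1$, the map
$$\Gamma_{t-1}(M\zeta-ku)\mapsto D\zeta,\qquad\zeta\in\mathcal X_{t-1},\ k\in\mathbb R,$$
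is a well-defined linear contraction on a subspace of $H_{t-1}$. Extend it by zero on the orthogonal complement of that subspace in $H_t$. This gives a contraction $B:H_t\to H_{t-1}$ with $B\Gamma_{t-1}u=0$ and $B|_E=\Gamma_{t-1}A$.

Parrott's theorem now provides a contraction $Q$ on $H_t$ with $Q|_E=A$ and $\Gamma_{t-1}Q=B$. In particular, $Q\Gamma_{t-1}u$ is supported at time $t$. Every signal supported at time $t$ belongs to $E$, and $Q$ acts on it as $\delta_tM_0^{-1}$. Consequently, the choice
$$u_t:=-\delta_t^{-1}M_0\,(Q\Gamma_{t-1}u)_t$$
gives $Q\Gamma_tu=0$. It follows that $D\zeta=Q\Gamma_t(M\zeta-ku)$ for all $\zeta\in\mathcal X_t$ and $k\in\mathbb R$. This proves (16).

*Step 4: Verify conditions 1–3 of Lemma 4.*

In (16), take $k=1$ and let $\zeta$ be the impulse at time $t$ with value $M_0^{-1}u_t$. We obtain $|u_t|\le\|u\|_{t-1}/\underline\delta$. This is condition 1, so (10) holds. By (5),
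$$\|u\|_t\lesssim\|v\|_t+\|e\|\le\|\xi\|_t+\|e\|=\|y\|_{t+d}+\|e\|,$$
which is condition 2. Together with (10), it also gives
$$Z_t\lesssim\|\xi\|_t+\|e\|\lesssim Z_t.\tag{17}$$

Let $t$ be a time in a trial at which (15) holds. Set $r_0:=t_0-d$. Let $r_{i+1}$ be the first time, if there is one, with
$$\|\xi\|_{r_{i+1}}^2\ge2\|\xi\|_{r_i+d-1}^2 .$$
From time $r_i+d$ onward, the weights are at least $\lambda\beta_{r_i}$. Hence, if $r_{i+1}\le t-d$, then
$$\beta_{r_{i+1}}^2\ge\tfrac12(1+\lambda^2)\,\beta_{r_i}^2 .$$
Since $\beta_{r_0}=\underline\delta$ and $\beta_{t-d}\le1$, the number of indices with $r_i\le t-d$ has a bound depending only on the design.

By (10) and (17), $Z_r\lesssim Z_{r_i}$ for $r\le r_{i+1}$, and for all $r$ if $r_{i+1}$ does not exist. Therefore $Z_t\lesssim Z_{t_0-1}$. One more use of (10) covers an abort time. This proves condition 3.

*Step 5: Show that a trial with $Z_{t_0-1}>K\|e\|$ never aborts if $K$ is large.*

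By (9), (10) and (17), we have $Z_{t_0-1}\lesssim\|v\|_{t_0-d}+\|e\|$. We can thus choose $K$ so that, in such a trial,
$$(2+b)\|e\|\le(s_1-\sin\alpha)\|v\|_r\qquad\forall r\ge t_0-d.$$
Apply (6) to the input $u+e^0$. For each such $r$, there is $k_r\in\mathbb R$ with
$$\|v-k_ru\|_r\le\sin\alpha\,\|v\|_r+(2+b)\|e\|\le s_1\|v\|_r .$$

Suppose that the trial has reached time $t$, and put $r=t-d$. Then
$$\|D\xi\|_r\le s_1\|v\|_r .$$
This is trivial if $r<t_0$. Otherwise it follows from (16) at time $r$, with $\zeta=\Gamma_r\xi$ and $k=k_r$. Moreover, (12) gives $\|\xi\|_{\min\{r,t_0-1\}}\le(2c_F/\sigma)\|v\|_r$. By (13) and (14),
$$\beta_r^2\|\xi\|_r^2=\|D\xi\|_r^2+\underline\delta^2\|\xi\|_{\min\{r,t_0-1\}}^2\le s_2^2\|v\|_r^2 .$$
This is (15). Hence condition 4 holds with $J=0$, and Lemma 4 completes the proof. $\square$

The proof uses $\boldsymbol\Delta$ only through (5) and (6). The same controller therefore works for $-\boldsymbol\Delta$, so the sign of the gain need not be known either.

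The controller can be realized with finitely many state variables. Inequality (16) is a quadratic form in $md+2$ variables. Its coefficients involve only the state of $M$, the last $d$ inputs and weights, and running sums of products of $u$, $v$ and $D\xi$.

For $d=1$, one admissible choice is explicit:
$$u_t=\kappa_t\,(M\Gamma_{t-1}\xi)_t,\qquad\kappa_t:=\frac{\langle u,v\rangle_{t-1}}{\|v\|_{t-1}^2-\|D\xi\|_{t-1}^2}.$$
The denominator is positive by (15). To check (16), write $\zeta=c\,\Gamma_{t-1}\xi+h$ and complete the square in $c$. The difference of the squared sides equals its value for the data $(c-k\kappa_t,\,h,\,0)$ in place of $(c,h,k)$, plus
$$k^2\big(\|u\|_{t-1}^2-\kappa_t\langle u,v\rangle_{t-1}\big).$$
The first term is nonnegative because $A$ is a contraction. The second is nonnegative by (16) at time $t-1$. Thus the control is a linear state feedback multiplied by one adaptive scalar.

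### 4.4 An Application to Plants with Unstable Poles

**Corollary 1.** *Let $P$ be minimum phase with delay $d$ and have no poles on the unit circle. Choose $M$ inner, and let $T_d$ be the block lower triangular Toeplitz matrix of its first $d$ coefficients. Then*
$$\sin\alpha^\star(P)=\sigma_{\min}(T_d).$$
*For a single-input plant with unstable poles $p_1,\dots,p_n$, counted with multiplicity, this equals $\prod_i|p_i|^{-1}$ if $d=1$, and $|p_1|^{-d}$ if $n=1$.*

**PROOF.** Since $z^dN$ is left invertible, $X$ occurs in (1) exactly when its first $d$ coefficients agree with those of $M^{-1}$. Also, $\|MX\|_\infty=\|X\|_\infty$. By the Carathéodory–Fejér theorem [10], the least such norm is $\|T_d^{-1}\|$. Now apply Theorem 2.

For a single input, $M$ is a Blaschke product and $|M_0|=\prod_i|p_i|^{-1}$. If $n=1$, then $I-T_d^\top T_d$ has rank one, so $\sigma_{\min}(T_d)=|\det T_d|=|p_1|^{-d}$. $\square$

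For undelayed single-input state feedback, condition (7) therefore reads
$$-\log\sin\alpha>\sum_i\log|p_i| .$$
This has the form of a data-rate theorem, with $-\log\sin\alpha$ in the role of capacity. A logarithmic quantizer of density $\varrho$ has singular angle at most $\arcsin\frac{1-\varrho}{1+\varrho}$ [5, Sec. 9]. For that value, (7) becomes $\varrho>\frac{\mu-1}{\mu+1}$, the quadratic stabilization threshold of [9, 12]. Theorem 2 reaches the same threshold for every member of the angle class, without knowing its gain.

## 5 Relation to the Passivity and General Plants

In this section, the plant may have arbitrary zeros. We first show that $\mathcal V(\alpha)$ contains the most familiar members of $\mathcal A(\alpha)$.

Call a stable time-invariant system a *fading-memory* system if, for all $u,u'\in\ell_2$,
$$\|\boldsymbol\Delta(u+z^{-n}u')-\boldsymbol\Delta u-z^{-n}\boldsymbol\Delta u'\|\to0\quad\text{as }n\to\infty .$$
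The following proposition reverses the passivity estimate of [5, Sec. 6.1]. It uses the shift argument of Megretski and Treil [18]. For linear operators, it is a form of Gustafson's min-max theorem [13, Ch. 3].

**Proposition 1.** *Every time-invariant fading-memory system in $\mathcal A(\alpha)$ belongs to $\mathcal V(\alpha)$.*

**PROOF.** Associate with $u\ne0$ the triple $(x_1,x_2,x_3):=(\|u\|^2,\|\boldsymbol\Delta u\|^2,\langle u,\boldsymbol\Delta u\rangle)$. By fading memory, the closure of the set of these triples is closed under addition. By homogeneity and continuity, every nonnegative combination of them satisfies $x_3\ge\cos\alpha\sqrt{x_1x_2}$.

The set
$$I_u:=\{c>0:\ \cos\alpha\,(cx_1+x_2/c)\le2x_3\}$$
is a compact interval containing $\sqrt{x_2/x_1}$. Suppose that some $c$ lies strictly between two such intervals. A convex combination of the two triples has $x_2=c^2x_1$. Both triples violate the inequality at $c$, so the combination has $x_3<\cos\alpha\sqrt{x_1x_2}$, a contradiction.

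The intervals thus meet pairwise and have a common point $c$. This gives (4) with $\nu=\frac c2\cos\alpha$ and $\rho=\frac1{2c}\cos\alpha$. $\square$

**Theorem 3.** *Let $P\ne0$ be any strictly proper real rational plant, and let $\alpha\in[0,\pi/2)$. There is one controller that makes (3) stable for every $\boldsymbol\Delta\in\mathcal V(\alpha)$ if and only if $\mu(P)\sin\alpha<1$.*

**PROOF.** Necessity is Theorem 1. For sufficiency, put $s:=\sin\alpha$ and take (2) with $\sigma>s$. Let $F$ be the identity times a polynomial in $z^{-1}$, with $F(\infty)=I$, such that
$$FP=z^{-d}(B_0+B_1z^{-1}+\dots+B_nz^{-n}),\qquad B_0\ne0 .$$
Let $\eta$ be a unit right singular vector of $B_0$ for its largest singular value.

Let $k>0$ be the constant in the last assertion of Lemma 2, and put $\varepsilon:=(1+k)\|e\|$. For all $t$,
$$\|v-ku\|_t\le s\|v\|_t+2\varepsilon,\tag{18}$$
and consequently
$$(1-s)\|v\|_t\le k\|u\|_t+2\varepsilon,\qquad k\|u\|_t\le2\|v\|_t+2\varepsilon.\tag{19}$$
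In this proof, the constants denoted by $c$ or implicit in $O(\cdot)$ do not depend on $\boldsymbol\Delta$.

*Step 1: A large impulse determines $k$ up to a fixed factor.*

Suppose that $u_t$ is a positive multiple of $\eta$, with $|u_t|\ge\Lambda\|u\|_{t-1}$ and $k|u_t|\ge\Lambda\varepsilon$. Put $x:=v_t/(k|u_t|)$. By (18) and (19),
$$\frac{\|v\|_{t-1}}{k|u_t|}=O(1/\Lambda),\qquad|x-\eta|\le s|x|+O(1/\Lambda).$$
Hence $x$ is bounded, and squaring gives $\eta^\top x\ge\frac12-O(1/\Lambda)$. Moreover, $f_{t+d}/(k|u_t|)=B_0x+O(1/\Lambda)$. We can therefore fix $\Lambda\ge4c_F$ and $c_1>1$ so that
$$k/c_1\le|f_{t+d}|/|u_t|\le c_1k.\tag{20}$$

At a probing time, $\|u\|_t\le2|u_t|$. If $u_t\ne0$, then either (20) holds or $k|u_t|<\Lambda\varepsilon$. This proves condition 2 of Lemma 4.

*Step 2: Define a trial.*

Choose $q>1$ with $s':=s+2(q-1)<\sigma$, and an integer $J$ with $q^J>c_1^2q$. The $j$th trial, starting at $t_0$, applies
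$$u_{t_0}=\Lambda\|u\|_{t_0-1}\eta,\qquad u_t=0\quad\text{for }t_0<t\le t_1:=t_0+d .$$
It aborts at $t_1$ if $u_{t_0}=0$ or $f_{t_1}=0$. Otherwise it sets $\kappa:=q^i$, where $i$ is the least integer with
$$i\equiv j\pmod J\qquad\text{and}\qquad q^i\ge\frac{|f_{t_1}|}{c_1q\,|u_{t_0}|}.$$

For $t>t_1$, it solves $(\kappa Xu+Yy)_t=0$ for a proposed value of $u_t$. It applies that value if
$$\|u\|_t\le L\|u\|_{t_1}\quad\text{and}\quad\|y\|_t\le L\|y\|_{t_1},\tag{21}$$
and aborts otherwise. The constant $L$ is chosen below. Conditions 1 and 3 of Lemma 4 follow from the construction and (10).

*Step 3: Verify condition 4.*

By (9) and (19), $\|y\|_{t_0}\le c(k\|u\|_{t_0-1}+\varepsilon)$. Hence, for large $K$, the inequality $Z_{t_0-1}>K\|e\|$ implies $k\|u\|_{t_0-1}>\varepsilon$. In such a trial, (20) holds at $t_0$. With $U:=k\|u\|_{t_1}$, inequalities (8), (19) and (20) give
$$\varepsilon\le U,\qquad U/c\le\|y\|_{t_1}\le cU.\tag{22}$$

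Let $q^{i_0}\le k<q^{i_0+1}$, and suppose that $j\equiv i_0\pmod J$. By (20) and the choice of $J$, the trial selects $\kappa=q^{i_0}$.

Consider any $t>t_1$ reached by the trial, with the proposed $u_t$ applied. The signal $g:=\kappa Xu+Yy$ vanishes on $(t_1,t]$, so $\|g\|_t\le cU$. For $\xi:=M^{-1}v$, the Bezout identity gives
$$\xi=X(v-\kappa u)+g-Ye^2 .$$
By (18) and (19), $\|v-\kappa u\|_t\le s'\|v\|_t+3\varepsilon$. Thus (2) yields
$$\|\xi\|_t\le(s'/\sigma)\|\xi\|_t+cU,$$
and so $\|\xi\|_t\le cU$. Using $v=M\xi$, $y=N\xi+e^2$, (19) and (22), we obtain (21) with a constant independent of both $\boldsymbol\Delta$ and $L$. Take $L$ to be that constant. Then this trial never aborts.

Since $Z_t$ is nondecreasing, the trials with $Z_{t_0-1}>K\|e\|$ are consecutive. Fewer than $J$ of them abort, and Lemma 4 applies. $\square$

## 6 An Example

Let $k:(0,\infty)\to[a,b]$ be onto, where $0<a<b$ are arbitrary, and suppose that
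$$|\log k(x)-\log k(x')|\le\tfrac1{10}|\log x-\log x'|.$$
Define $(\boldsymbol\Delta u)_t:=k(\|u\|_t^2)\,u_t$, with output zero while $\|u\|_t=0$. The gain of this system drifts as input energy accumulates, and it may cross the whole interval $[a,b]$ infinitely often.

For $0\ne u\in\ell_2$, put $\bar k:=k(\|u\|^2)$. Comparing a sum with the integral of a decreasing function gives
$$\frac{\|\boldsymbol\Delta u-\bar ku\|^2}{\bar k^2\|u\|^2}\le\int_0^1(x^{-1/10}-1)^2\,dx=\frac1{36}.$$
Hence $\theta(\boldsymbol\Delta)\le\arcsin\frac16\approx9.6^\circ$, whatever $b/a$ may be.

Testing (4) with impulses gives $a\ge\nu+\rho a^2$ and $b\ge\nu+\rho b^2$. Thus $\boldsymbol\Delta\in\mathcal V(\alpha)$ requires $\sin\alpha\ge\frac{b-a}{b+a}$. The best angle bound obtainable from passivity indices therefore tends to $90^\circ$ as $b/a\to\infty$.

Now take $P(z)=1/(z-5)$. By Corollary 1, $\mu(P)=5$ and $\alpha^\star(P)=\arcsin\frac15\approx11.5^\circ$. Theorem 2 gives one controller that stabilizes $P$ through all of the systems above, for all $a$ and $b$. By comparison, the optimal LTI gain margin of this plant is $2.25$.

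## 7 Conclusion

We have determined the largest singular angle that feedback can tolerate for discrete-time plants that are minimum phase up to a delay. It equals $\arcsin(1/\mu)$, and every smaller angle can be handled without knowing the gain bounds of the uncertain system. For general strictly proper rational plants, the same threshold is exact for angle bounds given by passivity indices.

Two questions remain open. The first is whether the upper bound of Theorem 1 is attained for the full class $\mathcal A(\alpha)$ when the plant has finite unstable zeros. The unobserved part of the input is then not confined to the last $d$ samples, and the proof of Lemma 5 no longer applies. The second is to establish the corresponding results in continuous time.

## Appendix

**PROOF of Lemma 3.** Choose $\gamma<\gamma_1<\gamma_2<\mu(P)$. For a signal $\xi$ supported on $[0,T]$ and for $\tau\ge0$, put
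$$J_\tau(\xi):=\inf\{\|M\xi'\|^2+\tau^2\|\xi'\|^2:\ \xi'\in\ell_2,\ \Gamma_T\xi'=\xi\}.$$
The contribution from times after $T$ is a quadratic form in the state of a stable realization of $M$. These finite-dimensional forms converge to the one for $\tau=0$ as $\tau\downarrow0$, and the state is bounded by a constant times $\|\xi\|$. By the Bezout identity, $\|\xi\|^2\le c(\|M\xi\|_T^2+\|N\xi\|_T^2)$. We can therefore fix $\tau>0$ such that, for all $T$ and $\xi$,
$$J_\tau(\xi)-J_0(\xi)\le(\gamma_2^2-\gamma_1^2)\|M\xi\|_T^2+\|N\xi\|_T^2.\tag{23}$$

Let $W$ be invertible in $\mathcal{RH}_\infty$ with $W^*W=M^*M+\tau^2I$, and let $K>1$. The matrix $\left[\begin{smallmatrix}\gamma_2M\\KN\end{smallmatrix}\right]W^{-1}$ has no contractive left inverse $[X'\ \,Y']\in\mathcal H_\infty$. Otherwise $X=\gamma_2W^{-1}X'$ and $Y=KW^{-1}Y'$ would give $\mu(P)\le\gamma_2$. By the Toeplitz corona theorem, there are $T$ and $\xi\ne0$ supported on $[0,T]$ with
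$$\gamma_2^2\|M\xi\|_T^2+K^2\|N\xi\|_T^2<\|W\xi\|_T^2\le J_\tau(\xi).$$

Put $v_-:=\Gamma_TM\xi$. Let $v_+$ be the component of $(I-\Gamma_T)M\xi$ orthogonal to $\{M\zeta:\zeta\in\ell_2,\ \Gamma_T\zeta=0\}$. Then $\Gamma_Tv_+=0$ and $J_0(\xi)=\|v_-\|^2+\|v_+\|^2$. By (23),
$$\|v_+\|^2>(\gamma_1^2-1)\|v_-\|^2+(K^2-1)\|N\xi\|_T^2 .$$
Scale $\xi$ so that $\|v_+\|=1$. Put $\omega:=1/(\gamma_1^2-1)$ and $g_0:=v_--\omega v_+$. Then $\omega^2\le\|g_0\|^2\le\omega+\omega^2$, and
$$1-\langle g_0,v_+\rangle=1+\omega\ge\gamma_1\|g_0\|.$$

Let $g$ be a truncation of $g_0$ beyond $T$, long enough that $\|g\|\ge\omega/2$ and $1-\langle g,v_+\rangle\ge\gamma\|g\|$. Set $n:=-\Gamma_TN\xi$. Then $\Gamma_T(Pg+n)=0$ and $\|n\|\le(K^2-1)^{-1/2}$.

Suppose that $p\in\ell_2$, $\Gamma_Tp=0$ and $P(p+g)\in\ell_2$. By coprimeness, $p+g=M\xi'$ with $\xi'\in\ell_2$, and causality gives $\Gamma_T\xi'=\xi$. Hence $\langle p+g,v_+\rangle=1$, and
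$$\|p\|\ge\langle p,v_+\rangle\ge\gamma\|g\|.$$
Dividing $g$ and $n$ by $\|g\|$, with $K$ chosen large enough, proves the lemma. $\square$

**PROOF of Lemma 4.** If $e=0$, all signals vanish, so assume $e\ne0$. Since $FP$ is stable and strictly proper, (5) gives $\|f\|_t\lesssim\|u\|_{t-1}+\|e\|$. By (8), $\|y\|_t\lesssim Z_{t-1}$. Condition 1 and the probing rule now give (10).

Consider a run of consecutive probing times that begins at $t_0$ and contains $t$. At each of these times (9) fails, so (8) shows that the norm of $y$ grows by a factor of at most $2c_F$. With $S:=\|u\|_{t_0-1}+\|y\|_{t_0}$ and $t\ge t_0+d$, we have
$$\|y\|_t\le(2c_F)^{t-t_0}S,\qquad\|u\|_{t-d}\ge\Lambda^{t-d-t_0}S.$$
Hence $\|y\|_t\le\Lambda^d2^{-(t-t_0)}\|u\|_{t-d}$. Once $t-t_0$ exceeds a constant, condition 2 at time $t-d$ gives $\|u\|_{t-d}\lesssim\|e\|$. Then $Z_t\lesssim Z_{t-d}\lesssim\|e\|$. For smaller $t-t_0$, use (10). In both cases, $Z_t\lesssim Z_{t_0-1}$.

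Thus every probing run increases $Z$ by at most a fixed factor, and so does every trial by condition 3. We may take $K\ge1$. If $Z$ ever exceeds $K\|e\|$, the run or trial in which this first happens begins with $Z\le K\|e\|$. By condition 4, it is followed by at most $J+1$ trials and $J+2$ probing runs. Therefore $\sup_tZ_t\lesssim\|e\|$. Finally, (5) gives $\|v\|\lesssim\|e\|$. $\square$
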